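# Shift Proxies for a Continuous Confounder: Only Exponential Families Obstruct Multiple Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Causes that share an unobserved confounder can serve as proxies for one another. When the confounder is continuous, existing nonparametric results also require an exclusion restriction: some cause, or some function of the causes, must have no effect. We show that it is enough for two groups of causes to *shift* the outcome, by amounts that may depend arbitrarily on the confounder. The other causes may act in any way. Under informativeness and regularity conditions, every intervention distribution is then identified, unless the factor model is a finite-dimensional exponential family along some curve of confounder values. Neither the factor model nor the dimension of the confounder needs to be known. For a scalar confounder, three causes suffice, and identification can fail only if the natural parameter traces a line or a conic. Both exceptions occur. We also show that one shifting group is not enough, and that the regression of the outcome on the causes is never enough.

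## 1 Introduction

An unobserved confounder makes causes and outcomes dependent for reasons that are not causal. If it affects many causes, it also leaves a trace in their joint distribution. Wang and Blei (2019a) proposed to exploit this trace. Their deconfounder fits a factor model to the causes and then adjusts for the latent factor.

Take their example of diet and body fat, confounded by lifestyle. Wang and Blei (2019b) observed that some foods can act as proxies for lifestyle when we study the others. Their argument needs a *null proxy*, a function of some foods that has no effect on body fat. But every food may matter. Lifestyle also varies continuously, and it may change what each food does.

Can multiple causes identify anything in such a world? D'Amour (2019) showed that they cannot in a linear Gaussian model. Is that example typical? If it is not, what are the other exceptions?

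We answer these questions when the null proxy is replaced by two *shift proxies*. Suppose that soda and cheese each add an amount to body fat, and that this amount depends in an unknown way on the dose and on lifestyle. Now weight each person by $e^{tY}$, where $Y$ is body fat. In the weighted population, soda, cheese and the rest of the diet remain independent given lifestyle. The data therefore contain one factor model for each $t$. Within a stratum of lifestyle, the log-likelihood moves along a straight line as $t$ varies, and the slope of that line is the causal effect.

These lines sweep out a ruled surface. A second causal explanation of the data is a second ruling of the same surface. Classically, the only doubly ruled surfaces are planes and quadrics (Hilbert and Cohn-Vossen, 1952). This suggests that non-identification is rare and can be classified. We prove that it is rare in every dimension, and classify it in dimension one.

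**Contributions.** Theorem 1 shows that exponential families are the only obstruction to identification with shift proxies. Theorem 2 gives a local criterion, under which three conditional moments of the outcome determine the average effects. Theorem 3 reduces the exceptions for a scalar confounder to lines and conics. The results cover interventions on any set of causes, including all of them. They apply to linear factor models with logistic noise, and to Gaussian factor models in which the confounder modifies the effects in a generic way.

**Related work.** The limits of the deconfounder are discussed by D'Amour (2019), Ogburn et al. (2019), and Imai and Jiang (2019). Positive results are of three kinds.

The first kind uses exclusion restrictions, as in the proxy strategy of Miao et al. (2018). Miao et al. (2023) need an auxiliary variable with no effect, or a majority of null causes. Tang et al. (2023) use sparsity. Yu et al. (2025) allow invalid proxies as long as some are valid. We allow every observed variable to affect the outcome. In return we restrict how two groups do so, and the assumptions are not nested.

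The second kind uses parametric outcome models (Imai and Jiang, 2019; Kong et al., 2022; Shuai et al., 2023). The third takes the confounder to be categorical. In that setting Saha et al. (2026) allow all proxies to affect the outcome, and they identify effects from the regression of the outcome on the observed variables. Proposition 5 shows that this regression never suffices in our setting.

Identifying a latent variable from three independent views goes back to Kruskal (1977); see Allman et al. (2009) and Hu and Schennach (2008). We prove the version that we need. Kitamura and Laage (2018) use conditional moment generating functions to identify finite mixtures of regressions. Our conclusions resemble those for errors in variables, where identification holds outside a small exceptional family (Reiersøl, 1950; Schennach and Hu, 2013).

## 2 Multiple causes with a continuous shared confounder

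There are causes $A=(A_1,\dots,A_m)$, a real outcome $Y$, and an unobserved confounder $U\in\mathbb R^q$. The graph has arrows from $U$ to every cause and to $Y$, and from every cause to $Y$. The causes are thus independent given $U$. For $\mathcal C\subseteq\{1,\dots,m\}$, the intervention distribution is

$$
P(y\mid \mathrm{do}(a_{\mathcal C}))=\int P(y\mid a,u)\,P(da_{-\mathcal C},du). \tag{1}
$$

Equalities between intervention distributions are meant for almost every $a_{\mathcal C}$.

### 2.1 Causal identification

Partition the causes into three nonempty groups $B_1,B_2,B_3$.

**Assumption 1 (Shift proxies).** There are functions $g_1,g_2$ such that

$$
Y=g_1(B_1,U)+g_2(B_2,U)+V,\qquad V\perp (B_1,B_2)\mid B_3,U .
$$

A null cause is a shift proxy with $g_j=0$. Here $g_1$ and $g_2$ are unknown. The third group may change the whole distribution of the outcome, and causes within a group may interact freely.

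**Assumption 2 (Informative groups).**

1. For $j=1,2$ and every polynomial $h$, there is a function $\beta_j[h]$ of $B_j$, with all moments finite, such that $E[\beta_j[h](B_j)\mid U]=h(U)$.
2. If $E[k(U)^2]<\infty$ and $E[k(U)\mid B_3]=0$, then $k(U)=0$.

These are the two kinds of condition used in the proxy strategy: certain integral equations have solutions, and a conditional distribution is complete. We do not need to know the solutions.

When do they hold? Suppose that $B_j=\Lambda_j(U)+\xi_j$ for $j=1,2,3$, where $\xi_j$ is independent of $U$ and both terms have all moments. Under Assumption 3.1 below, both conditions hold if each $\Lambda_j$ has a polynomial left inverse (Appendix F). This includes every such linear model in which each group has loadings of rank $q$.

Call a function $F(a,u)$ *regular* if it is $C^\infty$ in $u$, and if it and all its $u$-derivatives, evaluated at $(A,U)$, have finite moments of every order.

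**Assumption 3 (Regularity).**

1. $U$ has a positive continuous density $\pi$ on $\mathbb R^q$, and $E e^{\epsilon|U|}<\infty$ for some $\epsilon>0$.
2. Each cause has a positive density given $U$, with respect to a $\sigma$-finite measure. Let $p_j(b_j\mid u)$ be the density of $B_j$. The functions $\nabla_u\log p_j$, $g_1$, $g_2$ and $m_r(b_3,u)=E[V^r\mid b_3,u]$, $r\ge1$, are regular.
3. The law of $V$ given $(B_3,U)$ is determined by its moments.

A model is *admissible* if it satisfies Assumptions 1–3. It is *identified* if every admissible model with the same law of $(A,Y)$ has the same intervention distributions (1), for all $\mathcal C$. The competing model uses the same groups, but may have a different factor model and a different $q$.

Write $b=(b_1,b_2)$ and

$$
\ell(b,u)=\log p_1(b_1\mid u)+\log p_2(b_2\mid u),\qquad g(b,u)=g_1(b_1,u)+g_2(b_2,u).
$$

**Theorem 1 (Causal identification with shift proxies).** *An admissible model is identified unless there are a smooth nonconstant curve $u(s)$ and a finite $n$ such that, for almost every $b$ and all $s$,*

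$$
\ell(b,u(s))=\sum_{k=1}^n\eta_k(s)T_k(b)+c(s),\qquad
g(b,u(s))=\sum_{k=1}^n\eta_k(s)S_k(b)+d(s).
$$

*In particular, suppose that $p(b\mid u)$ is not a finite-dimensional exponential family along any curve. Then the model is identified, whatever its outcome mechanism.*

*Proof sketch.* Take two models with the same observed law. Their factor models agree after the confounder is relabeled. We expand the weight $e^{tY}$ in powers of $t$. At each order, the only ambiguity is an infinitesimal relabeling of the confounder. Hence $F=\ell+tg$ is affine along two different vector fields in $(t,u)$. A theorem of Gabber (1981) then confines $F$ to a finite-dimensional space along the directions that those fields generate. The full proof is in Appendices A–C. ∎

Many factor models in use are curved exponential families. The next result identifies many of these too. Regard $\ell(u)$ and $g(u)$ as functions of $b$, modulo constants. Let $\partial_v$ be the derivative in the direction $v\in\mathbb R^q$.

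**Theorem 2 (A local criterion).** *Take an admissible model. Suppose that for a dense set of $u$, and every $v\ne0$, at least one of the following holds.*

1. *For each $r=3,\dots,q+2$, $\ \partial_v^r\ell(u)\notin\operatorname{span}\{\partial^\alpha\ell(u):1\le|\alpha|<r\}$.*
2. *$\partial_vg(u)\notin\operatorname{span}\{\partial_1\ell(u),\dots,\partial_q\ell(u),\partial_v^2\ell(u)\}$.*

*Then the model is identified. Moreover, $P(a)$ and $E[Y^r\mid A]$ for $r=1,2,3$ already determine $E[Y\mid\mathrm{do}(a_{\mathcal C})]$, whenever it exists.*

The proof is in Appendix D. Condition 1 asks for curvature in the factor model. Condition 2 asks for effect modification by the confounder.

For a scalar confounder, we can say what the exceptions look like.

**Theorem 3 (Lines and conics).** *An admissible model with $q=1$ is identified unless, on some open interval $I$ of confounder values,*

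$$
\ell(b,u)=T_0(b)+\eta(u)^\top T(b)+c(u),\qquad g(b,u)=S_0(b)+\theta(u)^\top T(b)+d(u),
$$

*where either $T$ is scalar, or $T$ is two-dimensional and $\eta(I)$ is an arc of an ellipse, a parabola or a hyperbola.*

*Proof sketch.* The third moment of $Y$ forces the curve $u\mapsto\ell(u)$ into a plane. The fourth and fifth force it to be straight or to have constant affine curvature. The full proof is in Appendix E. ∎

Here are three consequences, proved in Appendix F. An *exponential polynomial* is a solution of a homogeneous linear differential equation with constant coefficients.

**Corollary 4 (Examples).** *An admissible model is identified in each of the following cases.*

1. *(Non-Gaussian noise.) $A_i=\lambda_i^\top U+\xi_i$, with independent noises of density $f_i$. The causes in $B_1\cup B_2$ for which $\log f_i$ is not an exponential polynomial have loadings that span $\mathbb R^q$. Logistic noise, hyperbolic secant noise and mixtures of two distinct Gaussians all qualify.*
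2. *(Effect modification.) Given $U=u$, $(B_1,B_2)\sim N(\Lambda u,\Sigma)$. Further, $g(b,u)=g_0(b)+b^\top\Gamma u$, and the matrix $[\,\Sigma^{-1}\Lambda\ \ \Gamma\,]$ has rank $2q$.*
3. *(Nonlinearity.) $q=1$, $B_1=U+\xi_1$ and $B_2=\lambda(U)+\xi_2$, with independent Gaussian noises, where $\lambda$ is the inverse of $x\mapsto x+x^3$.*

If both groups have loadings of rank $q$, the condition in part 2 holds for almost every $\Gamma$. The linear Gaussian counterexample is the special case $\Gamma=0$.

### 2.2 The limits of identification

The next result shows that the main features of these theorems are needed.

**Proposition 5 (Sharpness).**

1. *(The regression never suffices.) Take any admissible model with smooth $\pi$ and finite average effects. Another admissible model has the same $P(a)$ and the same $E[Y\mid A]$, but different average effects.*
2. *(Lines and conics both occur.) Let $U,\xi_1,\xi_2,\xi_3$ be independent with density proportional to $e^{-H}$, where $H(x)=x^2/2$ or $H(x)=\cosh x$. Let $A_j=U+\xi_j$. The two admissible models*
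$$
Y=\pm\Big(\sum_{j=1}^3H'(A_j-U)-H'(U)\Big)
$$
*have the same observed law and opposite, nonzero, average effects.*
3. *(One shift proxy does not suffice.) There is a model that satisfies Corollary 4.1 and in which $A_1$ has effect one. A second model has the same observed law, satisfies Assumptions 2 and 3, and has $A_1$ as a null cause. It differs only in that $V$ may depend on both $A_2$ and $A_3$.*

The proof is in Appendix G. In part 2, the Gaussian case is a line and is of the type found by D'Amour (2019). The case $H=\cosh$ has natural parameter $(e^u,e^{-u})$, which traces a hyperbola. So non-Gaussianity alone does not give identification.

### 2.3 Causal estimation with the deconfounder

The deconfounder has three steps. It fits a factor model $\hat P(a,\hat z)$ to the causes. It fits an outcome model $\hat P(y\mid a,\hat z)$ that reproduces the law of $(A,Y)$. It then evaluates (1) under $\hat P$.

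Call a model *non-exceptional* if it meets the sufficient condition of one of Theorems 1–3.

**Corollary 6 (Correctness of the deconfounder).** *Suppose that the true and fitted models are admissible, and that at least one is non-exceptional. Then $\hat P(y\mid\mathrm{do}(a_{\mathcal C}))=P(y\mid\mathrm{do}(a_{\mathcal C}))$ for every $\mathcal C$.*

*Proof.* The two models have the same observed law, and one of them is identified. ∎

The exceptional cases can thus be ruled out by inspecting the fitted model. The second step must fit more than the conditional mean, by Proposition 5.1.

## 3 Multiple causes on more general causal graphs

Wang and Blei (2019b) also consider several confounders, covariates and selection. To apply our results, stack all unobserved parents of two or more causes into $U$. Integrate out unobserved variables that affect only one cause or only the outcome. Work within strata of any observed confounders. The assumptions then refer to this reduced model.

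Now let $S$ indicate selection into the study.

**Corollary 7 (Selection on the confounder).** *Suppose that $S\perp(A,Y)\mid U$, and that the unknown function $P(S=1\mid u)$ is continuous and bounded away from zero. If the population model is admissible and non-exceptional, then $P(a)$ and $P(y,a\mid S=1)$ determine its intervention distributions.*

The proof is in Appendix H.

The shift proxies need not always be named in advance. Let $q=1$ and $m\ge3$. Suppose that every single cause satisfies Assumption 2.1, and that no pair of causes follows a line or conic family on an interval. Assume only that an unknown set of at least $m/2+1$ causes act through separate shifts $g_i(A_i,U)$. Any two such sets share two causes. Taking these as $B_1$ and $B_2$, Theorem 3 gives identification.

## 4 Discussion

With a continuous shared confounder, two shift proxies can replace an exclusion restriction. The information comes from the higher moments of the outcome, and it is lost only in exponential families.

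The results have limits. The shift assumption does not suit binary outcomes. We assume a confounder with full support, and we give no rates of estimation. The exceptional forms in Theorems 1 and 3 are necessary for non-identification, but we do not claim that every model of those forms is unidentified. For $q>1$, a list as short as that of Theorem 3 remains open.

## Appendix A. Preliminaries

Regular functions form an algebra that is closed under $u$-derivatives. Let $\mathcal T$ be the regular functions of $u$ alone. A vector field $X=\phi\cdot\nabla$ is *regular* if each $\phi_i\in\mathcal T$. Let $\mathcal F_j$ be the functions of $b_j$ with all moments finite. Write

$$
P_jF(u)=\int F(b_j,u)\,p_j(b_j\mid u)\,db_j .
$$

We choose $\beta_j[h]$ linear in $h$, with $\beta_j[1]=1$.

**Lemma 8.** *Assume Assumption 3.*

1. *If $F(b_j,u)$ is regular, then $P_jF\in\mathcal T$, and it may be differentiated under the integral.*
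2. *Let $c,\phi_1,\dots,\phi_q\in L^2(\pi)$. If $E[ch+\phi\cdot\nabla h]=0$ for all polynomials $h$, then the same holds for all $h\in\mathcal T$. In particular, polynomials are dense in $L^2(\pi)$.*

*Proof.* (1) We have $\partial^\alpha(Fp_j)=F_\alpha p_j$ with $F_\alpha$ regular. On a ball $O$, the density $\pi$ is bounded below, so $\int\!\int_O|F_\alpha|p_j\,du\,db_j<\infty$ for all $\alpha$. The Sobolev inequality bounds the supremum of a function on $O$ by the $L^1(O)$ norms of finitely many derivatives. Hence $\sup_O|\partial^\alpha(Fp_j)|$ is integrable in $b_j$. Dominated convergence gives $\partial^\alpha P_jF=P_jF_\alpha$, and Jensen's inequality gives the moments.

(2) The function $z\mapsto E[(c+z\cdot\phi)e^{z\cdot U}]$ is holomorphic on $\{|\operatorname{Re}z|<\epsilon/2\}$. Its Taylor coefficients at zero vanish, so it vanishes on $i\mathbb R^q$. Fourier inversion gives the identity for $h\in C_c^\infty$. For $h\in\mathcal T$, apply it to $h(u)\chi(u/R)$ with a smooth cutoff $\chi$, and let $R\to\infty$. Taking $\phi=0$ gives density. ∎

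## Appendix B. Comparing two models

Let $M$ and $\tilde M$ be admissible, with the same law of $A$.

**Lemma 9 (The factor models agree).** *Define $\tau:\mathbb R^q\to\mathbb R^{\tilde q}$ by $\tau_i=P_1\tilde\beta_1[\tilde u_i]\in\mathcal T$. Then $(A,\tau(U))$ under $M$ has the law of $(A,\tilde U)$ under $\tilde M$.*

*Proof.* Let $h,k$ be polynomials on $\mathbb R^{\tilde q}$. Computing in $\tilde M$ gives

$$
E\big[\tilde\beta_1[h](B_1)\,\tilde\beta_2[k](B_2)-\tilde\beta_1[hk](B_1)\mid B_3\big]=0 .
$$

This concerns only the law of $A$, so it holds in $M$. Assumption 2.2 gives $P_1\tilde\beta_1[h]\cdot P_2\tilde\beta_2[k]=P_1\tilde\beta_1[hk]$. Taking $h=1$ shows that the maps $P_1\tilde\beta_1$ and $P_2\tilde\beta_2$ coincide. They are therefore multiplicative, and both send $h$ to $h\circ\tau$.

Let $f\in\mathcal F_j$ and choose $i\in\{1,2\}\setminus\{j\}$. Then

$$
E[f(B_j)h(\tau(U))]=E[f(B_j)\tilde\beta_i[h](B_i)]=\tilde E[f(B_j)h(\tilde U)] .
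$$

With $f=1$, this shows that $\tau(U)$ has the moments of $\tilde U$, and hence its law. Density of polynomials then gives $E[P_jf\mid\tau(U)]=(\tilde P_jf)(\tau(U))$. Apply this to $f=\beta_j[u_i]$ for $j=1,2$:

$$
E[U_i^2]=E\big[\beta_1[u_i](B_1)\,\beta_2[u_i](B_2)\big]=E\big[E[U_i\mid\tau(U)]^2\big].
$$

The first equality is computed in $M$ and the second in $\tilde M$. So $U$ is almost surely a function of $\tau(U)$, and $P_jf=(\tilde P_jf)\circ\tau$. Conditional independence of the groups finishes the proof. ∎

Replace $\tilde M$ by the model with the factor model of $M$ and the outcome kernel $\tilde P(y\mid a,\tau(u))$. By Lemma 9, this changes neither its observed law nor its intervention distributions. By the chain rule, it remains admissible. From now on the two models share their factor model.

**Lemma 10 (First-order ambiguities).** *Let $\Delta_j:\mathcal F_j\to\mathcal T$ be linear maps such that, for all $f_j\in\mathcal F_j$,*

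$$
E[\Delta_1f_1\,P_2f_2\,P_3f_3+P_1f_1\,\Delta_2f_2\,P_3f_3+P_1f_1\,P_2f_2\,\Delta_3f_3]=0 .
$$

*Put $c_j=\Delta_j1$ and $c=c_1+c_2+c_3$. There is a regular vector field $X$ such that $\Delta_j=(X+c_j)P_j$ for each $j$, and $E[(X+c)h]=0$ for all $h\in\mathcal T$.*

*Proof.* Put $D_j=\Delta_j-c_jP_j$, so that $D_j1=0$. The hypothesis reads

$$
E\Big[c\prod_jP_jf_j+\sum_jD_jf_j\prod_{i\ne j}P_if_i\Big]=0. \tag{2}
$$

For polynomials $h,k$, subtract (2) at $(\beta_1[hk],1,f)$ from (2) at $(\beta_1[h],\beta_2[k],f)$. This gives

$$
E\big[\{k\,D_1\beta_1[h]+h\,D_2\beta_2[k]-D_1\beta_1[hk]\}\,P_3f\big]=0 .
$$

By Assumption 2.2, the term in braces vanishes. Taking $h=1$ shows that $D_1\beta_1=D_2\beta_2$. This common map obeys the Leibniz rule on polynomials. So it equals $X=\phi\cdot\nabla$ on them, where $\phi_i=D_1\beta_1[u_i]\in\mathcal T$.

At $(\beta_1[h],1,1)$, equation (2) gives $E[(X+c)h]=0$. Lemma 8.2 extends this to $\mathcal T$.

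Finally, put $f$ in slot $j$, put $\beta_i[h]$ in a slot $i\in\{1,2\}\setminus\{j\}$, and put $1$ in the remaining slot. Then

$$
E[ch\,P_jf+Xh\,P_jf+h\,D_jf]=0 .
$$

Subtract $E[(X+c)(hP_jf)]=0$ to get $E[h\,(D_jf-XP_jf)]=0$. Polynomials are dense, so $D_j=XP_j$. ∎

All series in $t$ below are formal, so no convergence is needed.

**Lemma 11 (Two rulings).** *Suppose that $M$ and $\tilde M$ have the same law of $(A,Y)$. There are regular vector fields $X_1,X_2,\dots$ such that, with*

$$
\Theta=\cdots e^{t^3X_3}e^{t^2X_2}e^{tX_1},
$$

*we have, for almost every $b$,*

$$
\ell+t\tilde g=\Theta(\ell+tg)+(\text{a series that does not depend on }b). \tag{3}
$$

*If $X_1\equiv0$, the two outcome kernels agree almost everywhere.*

*If the models share only $E[Y^r\mid A]$ for $r\le3$, then (3) holds modulo $t^4$, and $X_1\equiv0$ implies that they share $E[Y\mid a,u]$.*

*Proof. Step 1: generating series.* Let $Y_1=g_1(B_1,U)$, $Y_2=g_2(B_2,U)$ and $Y_3=V$. Define $K_j:\mathcal F_j\to\mathcal T[[t]]$ by

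$$
K_jf=\sum_{r\ge0}\frac{t^r}{r!}E[f(B_j)Y_j^r\mid U],
$$

and define $\tilde K_j$ in the same way. The pairs $(B_j,Y_j)$ are independent given $U$. Hence

$$
E\prod_jK_jf_j=\sum_{r\ge0}\frac{t^r}{r!}E\Big[Y^r\prod_jf_j(B_j)\Big]=E\prod_j\tilde K_jf_j. \tag{4}
$$

*Step 2: matching one order at a time.* We construct $K_j^{(r)}$ that still satisfy (4) and agree with $\tilde K_j$ modulo $t^{r+1}$. Start with $K_j^{(0)}=K_j$. Given $K_j^{(r-1)}$, write

$$
\tilde K_j-K_j^{(r-1)}=t^r\Delta_j+O(t^{r+1}).
$$

The coefficient of $t^r$ in (4) is the hypothesis of Lemma 10. So $\Delta_j=(X_r+c_{jr})P_j$. Set

$$
K_j^{(r)}=e^{t^r(X_r+c_{jr})}K_j^{(r-1)} .
$$

This agrees with $\tilde K_j$ modulo $t^{r+1}$. The Leibniz rule gives

$$
e^{s(X+c+c')}(hk)=\big(e^{s(X+c)}h\big)\big(e^{s(X+c')}k\big). \tag{5}
$$

Thus the product $\prod_jK^{(r-1)}_jf_j$ is transformed by $e^{t^r(X_r+c)}$, where $c=\sum_jc_{jr}$. This operator preserves expectations, because $E[(X_r+c)h]=0$ on $\mathcal T$. So (4) is preserved.

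In the limit, (5) gives $\tilde K_j=w_j\,\Theta K_j$ for a series $w_j=1+tc_{j1}+O(t^2)$.

*Step 3: the pointwise identity.* Let $j\in\{1,2\}$. By Lemma 8.1, we can move $\Theta$ under the integral that defines $K_jf$. The bounded function $f$ is arbitrary, so for each $u$ and almost every $b_j$,

$$
p_je^{t\tilde g_j}=w_j\,\Theta(p_je^{tg_j}).
$$

By continuity in $u$, one null set serves for all $u$. Modulo any power of $t$, the operator $\Theta$ is the Taylor expansion of composition with a product of local flows. It therefore commutes with the logarithm, and

$$
\log p_j+t\tilde g_j=\log w_j+\Theta(\log p_j+tg_j).
$$

Adding these identities for $j=1,2$ gives (3).

*Step 4: the case $X_1\equiv0$.* The coefficient of $t$ gives $\tilde g_j=g_j+c_{j1}(u)$. Absorb $c_{11}+c_{21}$ into $\tilde V$, so that $\tilde g=g$. We have $E[Y^r\mid a,u]=\sum_k\binom rk g^{r-k}m_k$.

Suppose that $m_k=\tilde m_k$ for $k<r$. Then $\delta=m_r-\tilde m_r$ satisfies $E[\delta(B_3,U)\mid A]=0$. Multiplying by $\beta_1[h](B_1)f(B_3)$ gives $E[h\,P_3(f\delta)]=0$ for all polynomials $h$ and bounded $f$. Hence $\delta=0$. By induction, all conditional moments agree, and Assumption 3.3 shows that the kernels agree.

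For the last claim, Steps 1–3 up to order $t^3$ use only three conditional moments, and the case $r=1$ of Step 4 uses only one. ∎

All densities are positive, so equal kernels give equal intervention distributions. It remains to study the case $X_1\not\equiv0$.

Let $\mathcal B$ be the set of full measure on which (3) holds. Fix $b^0\in\mathcal B$, and subtract from $\ell$, $g$ and $\tilde g$ their values at $b^0$. This removes the last term of (3). We now view these three functions as maps from $\mathbb R^q$ to the vector space $\mathcal V=\mathbb R^{\mathcal B}$, smooth in each coordinate. Linear independence in $\mathcal V$ is witnessed by finitely many coordinates, so it persists under small changes of $u$.

Put $\bar g=(g+\tilde g)/2$. We have

$$
\Theta=1+tX_1+t^2\big(X_2+\tfrac12X_1^2\big)+t^3\big(X_3+X_2X_1+\tfrac16X_1^3\big)+O(t^4).
$$

The coefficients of $t$, $t^2$ and $t^3$ in (3) give, in turn,

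$$
g=\bar g-\tfrac12X_1\ell,\qquad \tilde g=\bar g+\tfrac12X_1\ell, \tag{6}
$$

$$
X_1\bar g=-X_2\ell, \tag{7}
$$

$$
X_2\bar g=\tfrac1{12}X_1^3\ell+\big(\tfrac12[X_1,X_2]-X_3\big)\ell. \tag{8}
$$

For (8), substitute (6) and use $X_1^2\bar g=-X_1X_2\ell$.

## Appendix C. Proof of Theorem 1

We use the following result.

**Theorem (Gabber, 1981).** *Let $D$ be a filtered ring whose associated graded ring is a commutative Noetherian $\mathbb Q$-algebra. For every left ideal $\mathcal I$ of $D$, the radical of $\operatorname{gr}\mathcal I$ is closed under the Poisson bracket.*

We apply it to differential operators with coefficients in $R=\mathbb R[[t,x_1,\dots,x_d]]$, filtered by order. The graded ring is $R[\zeta_0,\dots,\zeta_d]$, and $\operatorname{gr}\mathcal I$ is the ideal of principal symbols of elements of $\mathcal I$. For vector fields, the Poisson bracket of the symbols is the symbol of the commutator.

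Suppose that $X_1\not\equiv0$.

*Step 1: two equations.* Put $F=\ell+tg$ and $N=\Theta^{-1}\partial_t\Theta$. Since $\Theta$ is an algebra automorphism, $N$ is a derivation. Thus

$$
N=\partial_t+\sum_{k\ge0}t^kW_k,
$$

where the $W_k$ are smooth vector fields in $u$ and $W_0=X_1$. Both $F$ and $\Theta F=\ell+t\tilde g$ are affine in $t$. So

$$
\partial_t^2F=0,\qquad N^2F=0. \tag{9}
$$

*Step 2: restriction to a leaf.* Let $\mathfrak g$ be the Lie algebra generated by the $W_k$. Within $\{X_1\ne0\}$, the set on which $\dim\mathfrak g(u)$ is largest is open. There $\mathfrak g$ spans an involutive distribution of constant rank $d\ge1$. By the Frobenius theorem, it has an integral manifold $L$. Every $W_k$ is tangent to $L$, so (9) restricts to $L$.

*Step 3: finiteness at each point.* Fix a point of $L$, with local coordinates $x$ centered there. Pass to Taylor series. Let $\mathcal I$ be the left ideal generated by $\partial_t^2$ and $N^2$. It annihilates the Taylor series of every coordinate of $F$.

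The radical $J$ of $\operatorname{gr}\mathcal I$ contains the symbols of $\partial_t$ and $N$. By Gabber's theorem, it contains the symbols of all their iterated brackets. Modulo $t$, we have $N-\partial_t=W_0$, and the $k$-fold bracket of $\partial_t$ with $N$ is $k!\,W_k$. These fields have no $\partial_t$ component, so their brackets reduce modulo $t$ to brackets of the $W_k$.

Hence $J$ contains the symbols of $d+1$ vector fields that are linearly independent at the origin. Their coefficient matrix is invertible over $R$, so $J$ contains every $\zeta_i$. For some $n_0$, therefore, $\operatorname{gr}\mathcal I$ contains all monomials in $\zeta$ of degree at least $n_0$. Every differential operator is then congruent modulo $\mathcal I$ to one of order less than $n_0$.

Apply this to $F$ and evaluate at the origin. All derivatives of $\ell$ and $g$ along $L$ at the chosen point lie in one finite-dimensional subspace of $\mathcal V$.

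*Step 4: finiteness along a curve.* Let $u(s)$ be an integral curve of $X_1$ in $L$, and put $G(s)=(\ell,g)(u(s))\in\mathcal V^2$. Let $n(s)$ be the least $n$ for which $G(s),\dots,G^{(n)}(s)$ are linearly dependent. It is finite by Step 3.

The sets $\{n(s)\le k\}$ are closed. By Baire's theorem, $n(s)$ is bounded on an interval. It is then equal to its maximum $n$ on a subinterval. There $G^{(n)}=\sum_{k<n}\alpha_k(s)G^{(k)}$, and the $\alpha_k$ are smooth by Cramer's rule.

Every coordinate of $G$ solves this one linear equation. Let $\eta_1,\dots,\eta_n$ be a basis of its solutions. Then $G(s)=\sum_k\eta_k(s)(T_k,S_k)$ for fixed $T_k,S_k\in\mathcal V$. Restoring the values at $b^0$ gives the form in the theorem. ∎

## Appendix D. Proof of Theorem 2

Suppose that $X_1\not\equiv0$. Choose $u$ in the dense set with $v=X_1(u)\ne0$. We show that both conditions fail at $(u,v)$.

By (6) and (7), $X_1g=-\frac12X_1^2\ell-X_2\ell$. Evaluating at $u$ shows that condition 2 fails.

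Next put $Z_0=X_1$, $Z_1=X_2$ and $Z_{k+1}=[X_1,Z_k]$ for $k\ge1$. We claim that

$$
Z_k\bar g=\tfrac1{12}X_1^{k+2}\ell+L_k\ell\qquad(k\ge1), \tag{10}
$$

where $L_k$ is a differential operator of order at most $k$ with no term of order zero. The case $k=1$ is (8). For the inductive step, (7) gives

$$
Z_{k+1}\bar g=X_1Z_k\bar g-Z_kX_1\bar g=\tfrac1{12}X_1^{k+3}\ell+(X_1L_k+Z_kX_2)\ell .
$$

The $q+1$ vectors $Z_0(u),\dots,Z_q(u)$ are dependent, and $Z_0(u)\ne0$. So $Z_K(u)$ is a combination of the earlier ones for some $1\le K\le q$. Apply this relation to $\bar g$, and use (7) and (10). It expresses $\partial_v^{K+2}\ell(u)$ through derivatives of orders $1$ to $K+1$. So condition 1 fails.

This contradiction shows that $X_1\equiv0$. The argument used (3) only modulo $t^4$, so Lemma 11 gives both claims. ∎

## Appendix E. Proof of Theorem 3

Take an interval on which $X_1\ne0$, and a coordinate $s$ with $X_1=d/ds$. Write $X_2=\psi(s)\,d/ds$, and use primes for $d/ds$. Equations (6) and (7) give

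$$
\bar g'=-\psi\ell',\qquad g'=-\psi\ell'-\tfrac12\ell''. \tag{11}
$$

Suppose first that $\ell'$ and $\ell''$ are dependent at every point. On a subinterval, either $\ell'=0$, or $\ell''=\alpha\ell'$ with $\alpha$ smooth. In both cases $\ell'$ stays in the span of one vector $T$. By (11), so does $g'$. This is the scalar case.

Otherwise, pass to an interval on which $\ell'$ and $\ell''$ are independent. By (8) and (11), $\ell'''=\kappa\ell'$ for a smooth function $\kappa$. Every coordinate of $\ell'$ solves the same second-order equation, so $\ell'$ stays in a fixed plane.

Modulo $t^6$, the operator $\Theta$ is composition with a smooth map $s\mapsto s+h(s,t)$, where $h=t+O(t^2)$. By (6) and (11), equation (3) becomes

$$
\int_s^{s+h}\big(1-t\psi(z)\big)\ell'(z)\,dz=\frac t2\big\{\ell'(s)+\ell'(s+h)\big\}+O(t^6), \tag{12}
$$

locally uniformly in $s$. Fix a point $x$. By the implicit function theorem, we can choose $s=s(t)$ so that the endpoints are $x-e$ and $x+e$. Here $e=t/2+O(t^2)$.

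Let $y(z)$ be the second coordinate of $\ell'(x+z)$ in the basis $(\ell'(x),\ell''(x))$. Then $y''=\kappa(x+z)y$, $y(0)=0$ and $y'(0)=1$. Hence

$$
y(z)=z+\tfrac16\kappa(x)z^3+\tfrac1{12}\kappa'(x)z^4+O(z^5).
$$

The second coordinate of (12) is therefore

$$
-\tfrac23\,te^3\,\psi'(x)+\Big(\frac{e^5}{30}-\frac{te^4}{12}\Big)\kappa'(x)=O(t^6).
$$

The coefficient of $t^4$ gives $\psi'(x)=0$. The coefficient of $t^5$ is then $-\kappa'(x)/240$, so $\kappa'(x)=0$.

Thus $\kappa$ and $\psi$ are constant. Solving $\ell'''=\kappa\ell'$ gives $\ell=T_0+\eta^\top T$, where $\eta(s)$ is

$$
(\cos\omega s,\ \sin\omega s),\qquad (s,\ s^2),\qquad\text{or}\qquad(\cosh\omega s,\ \sinh\omega s),
$$

according to the sign of $\kappa$. By (11), $g=S_0+\theta^\top T$ with $\theta=-\psi\eta-\eta'/2$. ∎

## Appendix F. Examples

*Assumption 2 for additive noise.* Let $Q_j$ be a polynomial map with $Q_j(\Lambda_j(u))=u$. The operator $\beta\mapsto E\beta(\cdot+\xi_j)$ on polynomials is the identity plus an operator that lowers degree. So it is invertible. Choose $\beta$ with $E\beta(x+\xi_j)=h(Q_j(x))$. Then $E[\beta(B_j)\mid U]=h(U)$, which is Assumption 2.1.

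If $E[k(U)\mid B_3]=0$, the same construction for $j=3$ gives $E[kh]=0$ for all polynomials $h$. So $k=0$ by Lemma 8.2, whose proof uses only Assumption 3.1.

*Proof of Corollary 4.* (1) Given $v\ne0$, choose one of the stated causes with $\lambda_i^\top v\ne0$. Suppose that condition 1 of Theorem 2 fails at order $r$. Hold the other causes fixed and vary $a_i$. Then $(\log f_i)^{(r)}$ is a constant plus a linear combination of lower derivatives. So $\log f_i$ is an exponential polynomial, a contradiction. The same functions arise in the classification of exponential location families (Ferguson, 1962).

If $\log f$ is an exponential polynomial, then $f$ extends to an entire function with no zeros. The logistic and hyperbolic secant densities have poles. A mixture of two distinct Gaussians has complex zeros.

(2) Modulo constants, the span in condition 2 of Theorem 2 consists of the functions $b^\top\Sigma^{-1}\Lambda w$. By the rank condition, it does not contain $\partial_vg=b^\top\Gamma v$ for any $v\ne0$.

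(3) The natural parameter is an invertible linear image of $(u,\lambda(u))$. This curve is an irreducible cubic, so no arc of it lies on a line or a conic. Theorem 3 applies. ∎

## Appendix G. Proof of Proposition 5

(1) Let $\phi$ be a smooth vector field with compact support. Add to $Y$ the function

$$
\delta(a,u)=\frac{\operatorname{div}_u\{\phi(u)\pi(u)p(a\mid u)\}}{\pi(u)p(a\mid u)}
=\sum_{j=1}^3\phi\cdot\nabla_u\log p_j+\frac{\operatorname{div}(\phi\pi)}{\pi}.
$$

The new model is admissible. The divergence theorem gives $E[\delta\mid A]=0$; this is Stein's identity for the posterior of $U$. The average effect of $a$ against $a'$ changes by

$$
E\Big[\phi(U)\cdot\nabla_u\log\frac{p(a\mid U)}{p(a'\mid U)}\Big].
$$

Suppose that this vanished for almost all $(a,a')$, for each $\phi$ in a countable dense family. Then the likelihood ratios would not depend on $u$, so $A$ would be independent of $U$. This contradicts Assumption 2.

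(2) All the required moments are finite, and Appendix F gives Assumption 2. The posterior of $U$ is proportional to $\exp\{-H(u)-\sum_jH(a_j-u)\}$. For both choices of $H$,

$$
H(u)+\sum_jH(a_j-u)=\rho(a)\,H(u-\mu(a))+c(a)
$$

for some $\rho(a)>0$, $\mu(a)$ and $c(a)$. The posterior is thus symmetric about $\mu(a)$. The outcome equals $\mp\rho(A)H'(U-\mu(A))$, and $H'$ is odd. So both signs give the same law of $Y$ given $A$.

On the other hand, $E[Y\mid\mathrm{do}(a)]=\pm C\sum_jH'(a_j)$. Here $C=1$ in the Gaussian case and $C=E\cosh U$ in the other.

(3) Let $A_j=U+\xi_j$, with $U,\xi_1,\xi_2,\xi_3$ independent. Let $U,\xi_2,\xi_3$ have density proportional to $\operatorname{sech}x$. Let $\xi_1$ have the hyperbolic secant density $f_1$ with characteristic function $\operatorname{sech}(s/2)$. The first model is $Y=A_1-U=\xi_1$.

Given $(a_2,a_3)$, the density of $U$ is

$$
\rho(u)\propto\operatorname{sech}(u)\operatorname{sech}(u-a_2)\operatorname{sech}(u-a_3).
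$$

Put $\rho_0(u)=\operatorname{Re}\rho(u+i/2)$. On this line, each of the three factors has argument in $(-\frac12,\frac12)$. Hence

$$
\rho_0(u)\ge\cos(3/2)\,|\rho(u+i/2)|>0. \tag{13}
$$

Shifting the contour gives $\hat\rho_0(s)=\cosh(s/2)\hat\rho(s)$. So $\rho_0$ is a density and $\rho=\rho_0*f_1$.

In the second model, draw $Y$ from the density $f_1(y)\rho_0(u-y)/\rho(u)$. This does not involve $a_1$. Given $(A_2,A_3)$, the variables $U-Y$, $Y$ and $\xi_1$ are independent, and the last two have the same law. Since $A_1=(U-Y)+Y+\xi_1$, exchanging them shows that $(A,Y)$ has the law of $(A,\xi_1)$.

It remains to check regularity. Each ratio $\rho^{(k)}/\rho$ is a polynomial in hyperbolic tangents. It is therefore bounded on $\mathbb R$ and on $\mathbb R+i/2$, uniformly in $(a_2,a_3)$. By (13), $\rho_0^{(k)}/\rho_0$ is bounded too. Thus $|\partial_u^km_r|\le C_kE[|Y|^r\mid a,u]$. Since $Y$ has an exponential moment, Assumption 3 follows. ∎

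## Appendix H. Proof of Corollary 7

Selection changes only $\pi$, by a continuous factor that is bounded above and below. The selected population is therefore admissible and non-exceptional.

Take a competing model with the same $P(a)$ and $P(y,a\mid S=1)$. The map $\tau$ of Lemma 9 does not depend on $\pi$, so it is the same in the full and selected populations. In the selected population, Appendices B–E give $\tilde P(y\mid a,\tau(u))=P(y\mid a,u)$. In the full population, Lemma 9 shows that $(A,\tau(U))$ has the law of $(A,\tilde U)$. Equation (1) then takes the same value in both models. ∎
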